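\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}

\begin{document}

\title{Parity Conditions for Exponential Consensus with Unknown Control Directions by Time-Invariant Lipschitz Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note determines what must be known about the control directions of $N\ge2$ agents for a time-invariant Lipschitz protocol with Euclidean state to make consensus globally exponentially stable. The agents are labeled integrator chains of a common order on an unknown strongly connected digraph. The number $N$ and bounds on the gain magnitudes and edge weights are known. With relative measurements and completely unknown directions, such a protocol exists if and only if $N$ is odd. For even $N$, it exists if and only if no two admissible sign patterns are opposite. If the agents also measure their own positions and must reach the point prescribed by the PI consensus error transformation, it exists if and only if the product of the $N$ signs is known. When these conditions fail, even a centralized protocol cannot achieve uniform ultimate boundedness. When they hold, no communication is needed and the closed loop is input-to-state stable. Unknown drifts with a known global Lipschitz constant are allowed, provided that in the relative case they are common to all agents. The main tool is a small oscillatory signature added to each input, which lets every agent reconstruct the whole network whenever any part of it moves. The proof gives no bound on the order of the protocol.
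\end{abstract}

\section{Introduction}

A consensus protocol is a set of local feedback laws that drives a group of agents to a common value \cite{OM}. When the sign of each agent's input gain, its control direction, is known, the basic protocols are continuous and time-invariant, and they make agreement exponentially stable. Their tolerance of disturbances and noise comes from this stability.

When the directions are unknown, the standard tool is the gain of Nussbaum \cite{Nus}. It was applied to identical directions in \cite{Chen14}, to single integrators in \cite{PY}, and to partially known directions in \cite{Chen17}. Psillakis \cite{Psi} treated nonlinear agents with completely unknown, non-identical directions. His PI consensus error transformation reduces consensus to $N$ separate regulation problems and fixes the final point in advance. Later work covers switching graphs \cite{WPS}, higher-order agents \cite{WWDJ} and optimal consensus \cite{Tang}.

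These results show that each solution is bounded and converges, which is weaker than uniform stability. For pure integrators, the closed loop of \cite{Psi} has an equilibrium for every value of the Nussbaum variables, including values that give the feedback the wrong sign. Nussbaum loops are also known to be fragile \cite{GS}. It is natural to ask whether this is a defect of the designs or of the problem. For one integrator it is a defect of the problem, since a degree argument shows that no time-invariant Lipschitz controller stabilizes both $\dot x=u$ and $\dot x=-u$. One might therefore expect that $N$ agents need $N$ known signs.

In this paper we show that much less is needed, and we find the exact conditions. Let $\Sigma\subseteq\{\pm1\}^N$ be the set of sign patterns that the designer must allow for. Under the assumptions of Section \ref{sec:problem}, time-invariant Lipschitz protocols can achieve
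\begin{itemize}
\item exponentially stable consensus from relative measurements if and only if $N$ is odd or $\Sigma\cap(-\Sigma)=\emptyset$ (Theorem \ref{thm:rel});
\item exponentially stable consensus at the point prescribed in \cite{Psi} if and only if $\sigma_1\cdots\sigma_N$ is the same for all $\sigma\in\Sigma$ (Theorem \ref{thm:PI}).
\end{itemize}
Thus three agents need no sign information at all to agree robustly from relative measurements, while two or four agents do. Unlike \cite{Psi}, we assume that $N$ and parameter bounds are known and that the drifts are globally Lipschitz.

Necessity rests on the classical index argument of \cite{KZ}, which also underlies Brockett's condition \cite{Bro}; see \cite{Kva} for families of vector fields. It does not apply to time-varying controllers \cite{KPT,SK} or in discrete time \cite{SHW}. Continuous time-invariant simultaneous stabilization was studied in \cite{HD}, for centralized state feedback.

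Sufficiency is the main contribution. It follows from a distributed converse to the index argument, Lemma \ref{lem:key}, which says that the information constraints of the network matter only when the network is at rest. Signaling through the plant goes back to \cite{KHY}. The difficulty here is that the agents have no clock and do not know the plant, so the motion of the network must itself serve as the carrier. Each receiver is a bank of linear filters followed by a static map, a structure taken from \cite{BC,AP}.

Section \ref{sec:pre} collects preliminaries and states the problem. Section \ref{sec:key} introduces the signatures and proves the key lemma. The two theorems are derived in Section \ref{sec:design} and illustrated in Section \ref{sec:ex}. Section \ref{sec:end} concludes.

\section{Preliminaries}\label{sec:pre}

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. A map $F$ is \emph{homogeneous} if $F(cZ)=cF(Z)$ for all $c\ge0$.

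\subsection{Graph Theory}

A weighted digraph on $\{1,\dots,N\}$ has $a_{ij}>0$ if agent $i$ senses agent $j\ne i$, and $a_{ij}=0$ otherwise. Its Laplacian $L$ is defined by
\[
\xi_i:=(Lx)_i=\sum_j a_{ij}(x_i-x_j).
\]
The graph is strongly connected exactly when $L$ is irreducible. In that case $\ker L$ is spanned by $\mathbf 1$, and the range of $L$ is $\omega^\perp$ for a unique positive vector $\omega$ with $\omega^T\mathbf 1=1$. The irreducible Laplacians form a convex set, on which $\omega$ is continuous.

\subsection{Degree and Stability}

For a continuous $F:\R^D\to\R^D$ with bounded zero set, $\deg F$ is its Brouwer degree on a large ball. We use the following facts \cite{KZ,Mil}.
\begin{itemize}
\item The degree is invariant under homotopies with uniformly bounded zeros, and under taking the product with an identity map.
\item Composition with an invertible matrix $Q$ multiplies it by $\sgn\det Q$.
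\item For a proper map, it is the sum of the signs of the Jacobian determinant over the preimages of a regular value.
\item (Hopf) A continuous homogeneous map that vanishes only at $0$ and has Brouwer degree $1$ can be deformed to the identity through such maps.
\end{itemize}

\begin{definition}
The system $\dot Z=F(Z)$ is uniformly ultimately bounded (UUB) if it is forward complete and there is a ball $\{\|Z\|\le R\}$ that contains, from some common time on, all solutions starting in any given bounded set.
\end{definition}

The next two lemmas are standard. The flow is denoted by $\varphi_t$.

\begin{lemma}\label{lem:index}
If $F:\R^D\to\R^D$ is locally Lipschitz and $\dot Z=F(Z)$ is UUB, then $\deg F=(-1)^D$.
\end{lemma}
\begin{proof}
All equilibria and periodic orbits lie in the ball. On the sphere $\|Z\|=R+1$, the maps $(\varphi_t(Z)-Z)/t$ therefore form a homotopy without zeros, equal to $F$ at $t=0$. For large $t$ we have $\|\varphi_t(Z)\|<\|Z\|$, so the map is homotopic to $-Z$.
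\end{proof}

\begin{lemma}\label{lem:iss}
Let $F$ be globally Lipschitz with $|\varphi_t(Z)|\le Ce^{-\alpha t}|Z|$, $\alpha>0$. There are $\epsilon_0,C',\alpha'>0$, depending only on $C$, $\alpha$ and the Lipschitz constant, such that $|\dot Z-F(Z)|\le\epsilon_0|Z|+g(t)$ with $g\ge0$ implies
$|Z(t)|\le C'e^{-\alpha't}|Z(0)|+C'\sup_{[0,t]}g$.
\end{lemma}
\begin{proof}
In $U(Z)=\sup_{t\ge0}e^{\alpha t/2}|\varphi_t(Z)|$ only times $t\le(2/\alpha)\ln C$ matter. Hence $U$ is Lipschitz and $|Z|\le U\le C|Z|$. Moreover $\dot U\le-\alpha U/2+\mathrm{Lip}(U)|\dot Z-F(Z)|$ almost everywhere.
\end{proof}

\subsection{Problem formulation}\label{sec:problem}

Consider $N\ge2$ agents of a common order $n\ge1$,
\begin{equation}\label{agents}
x_i^{(n)}=b_iu_i+f_i(x_i,\dots,x_i^{(n-1)})+d_i(t),\qquad i=1,\dots,N,
\end{equation}
with scalar positions $x_i$, inputs $u_i$ and disturbances $d_i$. Put $B=\mathrm{diag}(b_i)$. The models of \cite{Psi} have $n\in\{1,2\}$ and $f_i=\theta_i^T\phi_i$.

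\begin{assumption}\label{as1}
The gains are unknown constants with $0<\underline b\le|b_i|\le\bar b$, and $\sgn b$ belongs to a nonempty set $\Sigma\subseteq\{\pm1\}^N$.
\end{assumption}
\begin{assumption}\label{as2}
The graph is unknown, fixed and strongly connected. Its nonzero weights lie in $[\underline a,\bar a]$, where $\underline a>0$.
\end{assumption}
\begin{assumption}\label{as3}
The drifts $f_i$ are unknown and globally Lipschitz with constant at most $\bar f$.
\end{assumption}

The designer knows $N$, $n$, $\Sigma$ and the bounds, which may be arbitrarily wide. A \emph{protocol} is a time-invariant system $\dot\zeta=g(\zeta,y)$, $u=k(\zeta,y)$, where $y$ is the measurement, $g$ and $k$ are locally Lipschitz, and $\zeta$ ranges over a finite-dimensional real vector space. It is \emph{distributed} if it consists of one such system for each agent, driven by that agent's measurement alone. Different agents may use different laws.

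The objective is \emph{robust exponential stability} of a closed-loop error vector $Z$. This means that all solutions satisfy
\begin{equation}\label{res}
|Z(t)|\le Ce^{-\alpha t}|Z(0)|+C\sup_{[0,t]}|d|,
\end{equation}
with $C,\alpha>0$ independent of the graph, gains and drifts. We consider two problems.

\emph{Relative consensus.} Agent $i$ measures only $\xi_i$, and $f_1=\dots=f_N$. Bounded differences between the drifts can be included in $d$. The vector $Z$ consists of the protocol state and the differences $x_i^{(l)}-x_1^{(l)}$, $0\le l<n$.

\emph{Consensus at a prescribed point.} Agent $i$ measures $\xi_i$ and $x_i$, and holds an arbitrary number $\bar x_i$. As in \cite{Psi}, it forms the PI consensus error
\begin{equation}\label{PI}
z_i=x_i-\bar x_i+\rho w_i,\qquad\dot w_i=\xi_i,
\end{equation}
where $\rho>0$ is a design parameter. The state $w$ ranges over the invariant subspace $\omega^\perp$, which contains the usual initial value $0$. The vector $Z$ is the deviation of the whole closed-loop state from an equilibrium at which $x_i=\omega^T\bar x$ for all $i$.

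\section{Input Signatures}\label{sec:key}

Both problems will be reduced to a family of linear systems
\begin{equation}\label{plant}
\dot q=A_pq+G_pu,\qquad y_i=C_{p,i}q,\qquad u\in\R^N.
\end{equation}
The matrices depend continuously on $p\in\hat P$, where $\hat P$ is a finite disjoint union of compact convex sets. The true parameter lies in a compact set $P\subseteq\hat P$. The outputs $y_i$ have equal dimension, and the first entry of $y_i$ is called $\xi_i$. We require the following.
\begin{description}
\item[(H1)] The pair $(A_p,G_p)$ is controllable for $p\in\hat P$. For $p\in P$, the state is observable from $y=(y_1,\dots,y_N)$. Distinct $p\in P$ give distinct transfer matrices from $u$ to $y$.
\item[(H2)] There is $\nu\ge1$ such that $\xi^{(\nu)}=M_pu$ along all solutions, for $p\in P$. Each $M_p$ is irreducible, and the moduli of the nonzero entries of all these matrices lie in one interval $[\underline m,\bar m]\subset(0,\infty)$.
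\end{description}
By \emph{rest laws} we mean globally Lipschitz homogeneous functions $e_i(y_i,v_i)\in\R$, where $v_i\in\R$. With $\chi=(q,v)$, the feedback $u=v$, $\dot v_i=e_i$ has the vector field
\[
F_p(\chi)=\big(A_pq+G_pv,\ e(y,v)\big).
\]
This feedback need not be stabilizing. The key lemma asks only that it have the right degree.

\begin{lemma}\label{lem:key}
Assume (H1) and (H2). Suppose that there are rest laws such that, for every $p\in\hat P$, the map $F_p$ vanishes only at $0$ and $\deg F_p=(-1)^{\dim\chi}$. Then a globally Lipschitz distributed protocol, in which agent $i$ measures only $y_i$, makes the origin of the closed loop globally exponentially stable, uniformly in $p\in P$.
\end{lemma}

The proof occupies the rest of this section.

\subsection{Signatures}

Agent $i$ will keep two scalar states $v_i,r_i$. Put $Y_i=(y_i,v_i,r_i)$ and fix $\Lambda>\bar m/\underline m$. For a vector $Y$ of this size, with entries $Y^l$, let $\mathcal M$ be the finite family of functions
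\[
2\|Y\|\pm Y^l,\quad
\|Y\|\big(2+\cos(2\pi\log_\Lambda\|Y\|)\big),\quad
\|Y\|\big(2+\sin(2\pi\log_\Lambda\|Y\|)\big).
\]
They are smooth for $Y\neq0$ and lie between $\|Y\|$ and $3\|Y\|$. Let $(j_k,m_k,m_k')_{k\ge1}$ be a sequence in $\{1,\dots,N\}\times\mathcal M^2$ that takes every value infinitely often. The \emph{signature} of agent $j$ is the Weierstrass-type series
\begin{equation}\label{sig}
h_j(Y)=\sum_{k:\,j_k=j}2^{-k^2}m_k(Y)\sin\big(2\pi4^{k^2}\log_\Lambda m_k'(Y)\big),\qquad h_j(0)=0.
\end{equation}
Let $h_j^J$ be the sum over $k\le J$, and put $h_j^\infty=h_j$. Then $h_j^J(\Lambda Y)=\Lambda h_j^J(Y)$ and $|h_j^J(Y)|\le3\|Y\|$. The $k$th term is globally Lipschitz with constant $O(2^{k^2})$, and $h_j^J\to h_j$ uniformly on bounded sets. The protocol will use a finite $J$.

\begin{lemma}\label{lem:sig}
Let $Y_j,Y_j'$ be locally Lipschitz curves on an interval, and let $c_j,c_j'$ be real numbers such that $\sum_j\big(c_jh_j(Y_j)-c_j'h_j(Y_j')\big)$ is locally Lipschitz. Let $j$ be an index for which $c_j\ne0$ and $Y_j$ is not constant. Then $|c_j'/c_j|$ is an integer power of $\Lambda$, and $|c_j|Y_j=|c_j'|Y_j'$ almost everywhere on $\{\dot Y_j\ne0\}$.
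\end{lemma}
\begin{proof}
At almost every $t$ with $\dot Y_j(t)\ne0$, all the curves are differentiable and $Y_j(t)\ne0$. Fix such a $t$. For one of the functions $m'=2\|Y\|\pm Y^l$, the derivative $a$ of $2\pi\log_\Lambda m'(Y_j)$ at $t$ is nonzero. Fix any $m\in\mathcal M$, and let $k\to\infty$ through the indices of the triple $(j,m,m')$.

For fixed $\tau\in\R$, take the increment of the given sum from $t$ to $t+4^{-k^2}\tau$ and multiply it by $2^{k^2}$. The result is $O(2^{-k^2})$ by hypothesis. The terms of \eqref{sig} with index $l<k$ contribute $O(2^{-k^2}\sum_{l<k}2^{l^2})$, and those with $l>k$ contribute $O(2^{k^2}\sum_{l>k}2^{-l^2})$. All three quantities tend to zero, so the contribution of index $k$ does too.

Pass to a subsequence on which the two phases at time $t$ converge modulo $2\pi$. We obtain, for all $\tau$,
\[
c_jm(Y_j(t))\big[\sin(\theta+a\tau)-\sin\theta\big]
=c_j'm(Y_j'(t))\big[\sin(\theta'+a'\tau)-\sin\theta'\big],
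\]
where the right side is read as zero if $Y_j'(t)=0$. The left side is not constant, so the amplitudes agree: $|c_j|m(Y_j(t))=|c_j'|m(Y_j'(t))$. The functions $2\|Y\|\pm Y^l$ now give $|c_j|Y_j(t)=|c_j'|Y_j'(t)$. The other two functions show that $\|Y_j(t)\|/\|Y_j'(t)\|=|c_j'/c_j|$ is an integer power of $\Lambda$.
\end{proof}

\subsection{Decoding}

Fix $\delta,\Gamma>0$. A \emph{history} is a locally Lipschitz curve $X=(q,v,r)$ on $(-\infty,0]$ with
\begin{equation}\label{rate}
|\dot X|\le\Gamma|X|\quad\text{almost everywhere}.
\end{equation}
A history is identically zero or never zero, and $|X(t)|\le e^{\Gamma|t|}|X(0)|$. For $J\le\infty$, let $\mathcal H_J$ be the set of pairs $(p,X)$, with $p\in P$ and $X$ a history, that satisfy \eqref{plant} with
\begin{equation}\label{input}
u_i=v_i+\delta h_i^J(Y_i).
\end{equation}
No equation is imposed on $v$ or $r$. Each $\mathcal H_J$ is invariant under $X\mapsto\Lambda^{\pm1}X$. The Arzel\`a--Ascoli theorem gives the following property.
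\begin{description}
\item[(C)] If $(p_k,X_k)\in\mathcal H_{J_k}$, $J_k\to\infty$ and $X_k(0)$ is bounded, then a subsequence converges locally uniformly to an element of $\mathcal H_\infty$.
\end{description}

\begin{lemma}\label{lem:know}
Let $(p,X),(p',X')\in\mathcal H_\infty$, and let $i$ be any agent.
\begin{description}
\item[i)] If $\xi_i$ is constant on an interval, then so is $X$.
\item[ii)] If $\xi_i\equiv\xi_i'$, then either both histories are constant or $(p,X)=(p',X')$.
\end{description}
\end{lemma}
\begin{proof}
i) On the interval we have $(M_pu)_i=0$, so $\sum_k(M_p)_{ik}h_k(Y_k)$ is locally Lipschitz. By Lemma \ref{lem:sig} with $c'=0$, the curve $Y_k$ is constant whenever $(M_p)_{ik}\ne0$. In particular $\xi_k$ is constant, and irreducibility extends the conclusion to all $k$. Thus $u$ and $y$ are constant. Then $\dot q$ is a free solution with zero output, so $\dot q=0$.

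ii) By i), we may assume that neither history is constant. Again by i), the curves $X$, $X'$ and all $Y_k$, $Y_k'$ are locally constant on exactly the same relatively open set $O\ne(-\infty,0]$.

Suppose that $\xi_j\equiv\xi_j'$ and $(M_p)_{jk}\ne0$. Apply Lemma \ref{lem:sig} to the identity $(M_pu)_j=(M_{p'}u')_j$. The ratio $|(M_{p'})_{jk}/(M_p)_{jk}|$ is a power of $\Lambda$, so it equals $1$ by (H2). Hence $Y_k=Y_k'$ almost everywhere on $\{\dot Y_k\ne0\}$. This set has positive measure in every neighborhood of a point outside $O$, so $Y_k=Y_k'$ outside $O$. Every component of $O$ has an endpoint outside $O$, and therefore $Y_k\equiv Y_k'$. Starting from $j=i$ and using irreducibility, we get $Y_k\equiv Y_k'$ for all $k$. Thus $u=u'$ and $y=y'$.

If $p\ne p'$, the transfer matrices differ. Eliminating $y$ from the two input--output equations gives $c(d/dt)u=0$, in the sense of distributions, for a nonzero polynomial row vector $c$. Let $\bar c\neq0$ be its leading coefficient. Repeated integration shows that $\bar cu$ is $C^1$. By Lemma \ref{lem:sig}, some $Y_k$ is constant, contrary to i). So $p=p'$, and observability gives $q=q'$.
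\end{proof}

The next lemma turns this uniqueness into a finite-dimensional receiver. For $(p,X)\in\mathcal H_J$ put
\[
\hat\eta_{il}=\int_0^\infty e^{-(\Gamma+l)\tau}\xi_i(-\tau)\,d\tau,\qquad
\hat\eta_i=(\hat\eta_{i1},\dots,\hat\eta_{iJ}).
\]

\begin{lemma}\label{lem:dec}
Let $\Delta(p,X)\in\R$ be defined for all $p\in P$ and all histories. Suppose that it is continuous under locally uniform convergence, homogeneous in $X$, and zero on constant histories. Given $\epsilon>0$ and $i$, for every sufficiently large finite $J$ there is a $J$-Lipschitz function $\Psi:\R^J\to\R$ such that
\[
|\Psi(\hat\eta_i)-\Delta(p,X)|\le\epsilon|X(0)|\qquad\text{on }\mathcal H_J.
\]
\end{lemma}
\begin{proof}
We claim that, for large $J$, any two elements of $\mathcal H_J$ satisfy
\begin{equation}\label{pair}
|\Delta-\Delta'|\le J|\hat\eta_i-\hat\eta_i'|+\epsilon\big(|X(0)|+|X'(0)|\big).
\end{equation}
Otherwise take violating pairs with $J\to\infty$, scaled so that $1\le|X(0)|+|X'(0)|\le\Lambda$. By (C), a subsequence converges to a pair in $\mathcal H_\infty$ with $|\Delta-\Delta'|\ge\epsilon$. Along this subsequence $J|\hat\eta_i-\hat\eta_i'|$ is bounded. By dominated convergence, the limits have $\hat\eta_{il}=\hat\eta_{il}'$ for all $l\ge1$. So the bounded function $s^\Gamma(\xi_i-\xi_i')(\ln s)$ on $(0,1]$ is orthogonal to all polynomials, and $\xi_i\equiv\xi_i'$. Lemma \ref{lem:know} gives $\Delta=\Delta'$, a contradiction.

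Following McShane \cite{McS}, define
\[
\Psi(\eta)=\inf_{(p',X')\in\mathcal H_J}\big\{\Delta'+\epsilon|X'(0)|+J|\eta-\hat\eta_i'|\big\}.
\]
By \eqref{pair}, $\Psi(\hat\eta_i)\ge\Delta-\epsilon|X(0)|$. The choice $(p',X')=(p,X)$ gives $\Psi(\hat\eta_i)\le\Delta+\epsilon|X(0)|$. In particular $\Psi(0)=0$, so $\Psi$ is finite and $J$-Lipschitz.
\end{proof}

\subsection{Proof of Lemma \ref{lem:key}}

We deform the rest laws into a centralized stabilizing feedback, in such a way that the network cannot stop at any stage. The agents advance along the deformation according to the amount of recent motion, which all of them can decode.

\emph{Step 1: the deformation.} Let $K_p$ be a continuous family of gains, for instance LQ gains, such that
\[
H_p\chi=(A_pq+G_pv,\ K_p\chi)
\]
is Hurwitz. Write $F_p(H_p^{-1}(a,s))=(a,E_p(a,s))$ with $s\in\R^N$. The maps $(a,E_p(\theta a,s))$, $0\le\theta\le1$, vanish only at $0$. Since $\sgn\det H_p=(-1)^{\dim\chi}$, it follows that
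\begin{equation}\label{restdeg}
\deg F_p=(-1)^{\dim\chi}\deg E_p(0,\cdot).
\end{equation}
By hypothesis, $\deg E_p(0,\cdot)=1$. Contract each convex piece of $\hat P$ to a point and then apply Hopf's theorem. This gives a deformation $\Theta(\lambda,p,s)$, $0\le\lambda\le1$, from $E_p(0,s)$ to $s$, which is continuous, homogeneous in $s$, and nonzero for $s\ne0$. Put
\[
W(\lambda,p,\chi)=\Theta(\lambda,p,s)+(1-\lambda)\big(E_p(a,s)-E_p(0,s)\big),\qquad(a,s)=H_p\chi.
\]
Then $W=e$ at $\lambda=0$, $W=K_p\chi$ at $\lambda=1$, and $(A_pq+G_pv,W)$ vanishes only at $\chi=0$. Choose $\ell>1$ such that this vector has norm at most $(\ell-1)|\chi|$, and set $\beta=8\ell$.

\emph{Step 2: the protocol.} Agent $i$ applies \eqref{input} with
\begin{equation}\label{ctrl}
\begin{aligned}
\dot v_i&=e_i(y_i,v_i)+\sat_i\Psi_i^v(\eta_i),\\
\dot r_i&=-\beta r_i+\sat_i\Psi_i^r(\eta_i),\\
\dot\eta_{il}&=-(\Gamma+l)\eta_{il}+\xi_i,\qquad l=1,\dots,J,
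\end{aligned}
\end{equation}
where $\sat_i$ truncates to $[-2\beta|Y_i|,2\beta|Y_i|]$. Because of the truncation, we can fix $\Gamma$ so that \eqref{rate} holds for all $\delta\le1$, all $J$ and all functions $\Psi$. The purpose of $r_i$ is to raise the truncation level to the size of the whole state.

For $\chi\ne0$, let $\kappa(X)$ be $2\min_jr_j/|\chi|-1$ truncated to $[0,1]$. Put $\kappa=0$ if $\chi=0$. Define a target field $\Phi(\lambda,p,X)$ with components
\begin{align*}
\Phi^q&=A_pq+G_pv,\\
\Phi^v&=W(\lambda\kappa(X),p,\chi),\\
\Phi_i^r&=-\beta r_i+2\beta\lambda\min\{|Y_i|,|\chi|\}.
\end{align*}
It is continuous, homogeneous in $X$, and vanishes only at $X=0$. Hence $|\Phi|\ge c_0|X|$ for some $c_0>0$.

The $v_i$ and $r_i$ components of $\Phi(\lambda,p,X)-\Phi(0,p,X)$ have modulus at most $2\beta|Y_i|$. For $r_i$ this is immediate. For $v_i$, the difference is at most $2\ell|\chi|$, and it vanishes unless $|\chi|\le2r_i$.

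\emph{Step 3: the constants.} They are chosen in the following order.
\begin{enumerate}
\item Take $0<\delta_1\le\min\{1/4,c_0/8\}$ so that $|\dot\chi-H_p\chi|\le3\delta_1|\chi|$ implies exponential decay, uniformly in $p$. Take $0<\delta\le1$ so that $|\delta G_ph^J|\le\delta_1|X|$ for all $J$ and $p$.
\item Take $T\in(0,1)$ with $e^{\Gamma T}\le2$ and
\[
|\Phi(\lambda',p,X')-\Phi(\lambda,p,X)|\le c_0|X|/4
\]
whenever $|\lambda'-\lambda|\le T$ and $|X'-X|\le2\Gamma T|X|$. Put $\mu=c_0T/2$.
\item Take $\mu_1\in(0,1)$ and $J_0$ such that, for $J\ge J_0$, every element of $\mathcal H_J$ with $|X(0)-X(-T)|\ge\mu|X(0)|>0$ satisfies
\begin{equation}\label{exc}
\int_{-T}^0\min\{1,|\xi_i|/|X|\}\,d\tau\ge\mu_1\qquad\text{for all }i.
\end{equation}
If this were impossible, scaling and (C) would give an element of $\mathcal H_\infty$ with some $\xi_i=0$ on $[-T,0]$ and $X(0)\ne X(-T)$. This contradicts Lemma \ref{lem:know}.
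\item Put $\epsilon=\min\{\delta_1/2,\mu_1/12\}$. For a nonzero history define
\[
\lambda[X]=\int_{-1}^0\min\Big\{1,\frac{|X(\tau)-X(\tau-T)|}{\mu|X(\tau)|}\Big\}\,d\tau,
\]
and put $\lambda[0]=0$. Each $v_i$ and $r_i$ component of
\[
\Phi(\lambda[X],p,X(0))-\Phi(0,p,X(0))
\]
satisfies the hypotheses of Lemma \ref{lem:dec}. Take one $J\ge J_0$ that serves all $2N$ components, and let $\Psi_i^v,\Psi_i^r$ be the resulting functions.
\end{enumerate}
The protocol is now fixed. It is distributed, globally Lipschitz and independent of $p$.

\emph{Step 4: the network keeps moving.} Consider any closed-loop solution. If $X(0)=0$, then $X\equiv0$ and $\eta$ decays exponentially. Otherwise extend $X$ to negative times by freezing $v,r$ and solving \eqref{plant}, \eqref{input} backward. Then $(p,X_t)\in\mathcal H_J$ for all $t\ge0$, where $X_t=X(t+\cdot)$.

The integrals $\hat\eta(t)$ of $X_t$ obey the same equations as $\eta(t)$. Hence $|\eta-\hat\eta|\le\eta_0e^{-(\Gamma+1)t}$, where $\eta_0=|\eta(0)-\hat\eta(0)|\le|\eta(0)|+C|X(0)|$. Let $t_1\ge0$ be the first time at which
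\[
J\eta_0e^{-(\Gamma+1)t}\le\epsilon|X(t)|.
\]
Since $e^{\Gamma t}|X(t)|$ is nondecreasing, $t_1$ is finite and the inequality persists. If $t_1>0$, then
\begin{equation}\label{early}
|X(t)|\le(J\eta_0/\epsilon)e^{-t}\qquad\text{on }[0,t_1].
\end{equation}

Put $\lambda(t)=\lambda[X_t]$, so that $|\dot\lambda|\le1$. By Step 2, truncation does not increase the decoding error. For $t\ge t_1$ we therefore have
\begin{equation}\label{track}
|\dot X-\Phi(\lambda(t),p,X)|\le\delta_1|X|,\qquad|\dot r_i-\Phi_i^r|\le2\epsilon|X|.
\end{equation}
For $t\ge t_1+T$, integrate over $[t-T,t]$ and use the choice of $T$. This gives
\[
|X(t)-X(t-T)|\ge T(c_0-c_0/4-2\delta_1)|X(t)|\ge\mu|X(t)|.
\]
Consequently $\lambda(t)=1$ for $t\ge t_1+2$, and \eqref{exc} holds on every interval of length $T$ after $t_1$.

\emph{Step 5: convergence.} Let $t\ge t_1$. By \eqref{track}, almost everywhere,
\[
\frac{d|r|}{dt}\le-2\ell|r|\ \text{ if }|r|\ge3|\chi|,\qquad
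|\dot\chi|\le\ell|\chi|\ \text{ if }|r|\le4|\chi|.
\]
So the cone $|r|\le3|\chi|$ is forward invariant, and $|X|$ decays at rate $2\ell$ outside it.

Suppose that the solution is in the cone and $t\ge t_1+2$. Put $g=r_i/|\chi|\ge-3$ and $\theta=\min\{1,|Y_i|/|\chi|\}$. Whenever $g\le1$ we have $g\le\theta$, and hence
\[
\dot g\ge-\beta g-\ell|g|+2\beta\theta-6\epsilon\ge\theta-6\epsilon.
\]
By \eqref{exc}, $g$ gains at least $\mu_1/2$ on each interval of length $T$ until it reaches $1$. It cannot fall below $1$ afterward, because $\dot g>0$ for $1/2<g\le1$.

Thus $\lambda=\kappa=1$ after a time in the cone that is bounded independently of the solution and of $p$. Until then, growth is limited by \eqref{rate}. From then on $|\dot\chi-H_p\chi|\le3\delta_1|\chi|$, so $\chi$ and $X$ decay exponentially.

Altogether, $|X(t)|\le Ce^{-\alpha(t-t_1)}|X(t_1)|$ for $t\ge t_1$, with uniform constants. Together with \eqref{early} and the stability of the filters in \eqref{ctrl}, this proves Lemma \ref{lem:key}.\hfill$\square$

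\section{Distributed Control Design}\label{sec:design}

After Lemma \ref{lem:key}, the design task is static. We need rest laws that have the correct degree for all admissible sign patterns at once.

\subsection{Relative Consensus}\label{sec:rel}

First let $f=d=0$. The vector $q=(\xi_j^{(l)})_{j\ge2,\,l<n}$ is a system of linear coordinates for the relative states, and
\begin{equation}\label{relplant}
\xi_j^{(n)}=(LBu)_j\quad(j\ge2),\qquad\xi_1=-\sum_{j\ge2}\frac{\omega_j}{\omega_1}\xi_j.
\end{equation}
Close the loop with any protocol that measures $q$. Replacing $b$ by $-b$ changes the sign of $N-1$ components of the vector field, and so multiplies its degree by $(-1)^{N-1}$. If both loops are UUB, Lemma \ref{lem:index} forces $N$ to be odd. Hence the condition
\begin{equation}\label{cond}
N\text{ is odd}\quad\text{or}\quad\Sigma\cap(-\Sigma)=\emptyset
\end{equation}
is necessary. We now assume \eqref{cond} and construct a protocol.

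\emph{The family.} Take $y_i=\xi_i$. System \eqref{relplant} depends only on $LB$, so we replace $(L,b)$ by $(|b_1|L,b/|b_1|)$. Let $P$ be the compact set of these normalized pairs. Let $\hat P$ be the union, over $\sigma\in\Sigma$, of the convex hull of the part of $P$ with sign pattern $\sigma$. The kernel of $LB$ determines $b$ up to a factor, and the diagonal of $LB$ determines the signs. So $LB$ determines $p\in P$. Rows $2,\dots,N$ of $LB$ are independent, which gives controllability. Thus (H1) and (H2) hold with $M_p=LB$.

The \emph{rest space} $\{A_pq+G_pv=0\}$ consists of the states in which the derivatives of $\xi$ vanish and $v_i=c/b_i$ for a common $c\in\R$. It has coordinates $(c,\xi_2,\dots,\xi_N)$. For $c\ne0$, introduce the slopes $t_1=-\xi_1/|v_1|$ and $t_j=\xi_j/|v_j|$, $j\ge2$. They satisfy
\begin{equation}\label{slopes}
t_1=\sum_{j\ge2}\frac{\omega_j|b_1|}{\omega_1|b_j|}\,t_j.
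\end{equation}
Choose $R$ so that all these coefficients lie in $(1/R,R/N)$ for all $p\in\hat P$. If $t_2,\dots,t_N$ are positive with maximum $R^m$, then
\begin{equation}\label{band}
R^{m-1}<t_1<R^{m+1}.
\end{equation}

\emph{The rest laws.} Choose $\sigma^1,\dots,\sigma^K\in\Sigma$, exactly one from each pair $\{\sigma,-\sigma\}$ that meets $\Sigma$. In the $(\xi_j,v_j)$ plane of each agent consider, for $k=1,\dots,K$, the sectors
\begin{align*}
&\{\sgn v_j=\sigma_j^k,\ R^{5k}<t_j<R^{5k+2}\}&&(j\ge2),\\
&\{\sgn v_1=\sigma_1^k,\ R^{n_k-1}<t_1<R^{n_k+1}\}&&(j=1),
\end{align*}
where $n_k\in\{5k,5k+2\}$ will be chosen below. Let $e_j$ be homogeneous and smooth away from the origin. We require it to be negative in the sectors of agent $j$, to have simple zeros on their edges, and to be positive at all other nonzero points.

Suppose that $e_2=\dots=e_N=0$ at a point of the rest space. If $c=0$, then all $\xi_j$ vanish and the point is the origin. If $c\ne0$, then each $t_j$, $j\ge2$, is the slope of an edge. Their maximum is $R^m$, with $m\in\{5k,5k+2\}$ for some $k$. By \eqref{band}, $e_1\ne0$, and $e_1<0$ exactly when $m=n_k$ and $\sgn v_1=\sigma_1^k$. In particular, $F_p$ vanishes only at $0$.

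\emph{The degree.} By \eqref{restdeg}, $\deg F_p$ is the degree of $e$ on the rest space, up to a sign that does not depend on $e$. We count the solutions of $e=(-1,0,\dots,0)$ in each half-space $c>0$ and $c<0$. There is one solution for each tuple of edges with $e_1<0$.

At such a solution, the Jacobian in the coordinates $(|c|,t_2,\dots,t_N)$ is triangular. Up to a sign that depends only on the half-space, its determinant has the sign $\prod_{j\ge2}\iota_j$, where $\iota_j=1$ on a lower edge and $\iota_j=-1$ on an upper edge.

The sum of $\prod_j\iota_j$ over all tuples with maximum at most $R^m$ factors over the agents, and the two edges of each sector cancel. This sum is therefore $0$ for $m=5k-1$ and for $m=5k+2$. For $m=5k$ it equals $I_k$, where $I_k=1$ if $\sgn v_j=\sigma_j^k$ for all $j\ge2$, and $I_k=0$ otherwise. Hence the tuples with maximum exactly $R^{5k}$ contribute $I_k$, and those with maximum exactly $R^{5k+2}$ contribute $-I_k$.

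Taking the condition on $v_1$ into account, index $k$ contributes only in a half-space where $\sgn v=\sigma^k$. If $\sgn b=\sigma^k$, only index $k$ and the half-space $c>0$ contribute. So $\deg F_p=\pm1$, and the two choices of $n_k$ give opposite values. The degree is constant on each convex piece of $\hat P$, so we can choose each $n_k$ to make it $(-1)^{\dim\chi}$ there.

Any remaining pattern in $\Sigma$ has the form $-\sigma^k$. In that case $N$ is odd by \eqref{cond}, and replacing $b$ by $-b$ does not change the degree. Lemma \ref{lem:key} now applies.

\emph{Drifts and disturbances.} Run the resulting protocol in the time $\tau=\gamma t$, where $\gamma\ge1$, and multiply its output by $\gamma^n$. With derivatives taken in $\tau$, system \eqref{relplant} acquires the additional term $\gamma^{-n}L(f+d)$. The drifts coincide, so this term is at most $C|q|/\gamma+C|d|$. For large $\gamma$, Lemma \ref{lem:iss} gives \eqref{res}. We have established the first main result.

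\begin{theorem}\label{thm:rel}
For the agents \eqref{agents} under Assumptions \ref{as1}--\ref{as3}, with $f_1=\dots=f_N$, the following are equivalent.
\begin{description}
\item[i)] $N$ is odd, or $\Sigma\cap(-\Sigma)=\emptyset$.
\item[ii)] For some admissible graph and $f=d=0$, a centralized protocol that measures only the relative states makes the relative and protocol states UUB for every admissible $b$.
\item[iii)] One globally Lipschitz distributed protocol, in which agent $i$ measures only $\xi_i$, achieves robustly exponentially stable relative consensus for all admissible graphs, gains and drifts.
\end{description}
\end{theorem}

\begin{remark}
The protocol in iii) is globally Lipschitz in the measurements. By Lemma \ref{lem:iss}, bounded errors in the $\xi_i$ enter \eqref{res} in the same way as $d$.
\end{remark}

\begin{remark}
For odd $N$ and $\Sigma=\{\pm1\}^N$, two features of the design cannot be avoided.

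First, no two agents can use the same law. On the complete graph with equal weights and equal gains, the subspace on which two such agents have equal states would be invariant. On this subspace, $b\mapsto-b$ multiplies the degree by $(-1)^{N-2}=-1$, contrary to Lemma \ref{lem:index}.

Second, the protocol cannot be $C^1$. For $f=0$, the determinant of the closed-loop Jacobian at the origin would be affine in each $b_i$ and zero at $b=0$. Its average over all sign patterns would then vanish, so these Jacobians could not all be Hurwitz.
\end{remark}

\subsection{Consensus at a Prescribed Point}

The absolute positions are now part of the state. For $f=d=0$ and any protocol, changing the sign of one $b_i$ changes the sign of one component of the closed-loop vector field. By Lemma \ref{lem:index}, all gain vectors with $|b_i|=\underline b$ that give a UUB loop have the same product of signs. So this product must be constant on $\Sigma$.

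Conversely, assume that it is constant. Put $x^*=\omega^T\bar x$ and $f_i^*=f_i(x^*,0,\dots,0)$. Use \eqref{PI} with $\rho\ge1$, and let each agent add an integrator $\dot u_i=\rho^{n+1}\tilde u_i$. Define
\begin{gather*}
q_0=x-x^*\mathbf 1,\qquad q_l=\rho^{-l}x^{(l)}\quad(0<l<n),\\
q_n=\rho^{-n}(Bu+f^*),\qquad\tilde w=\rho w-\bar x+x^*\mathbf 1\in\omega^\perp.
\end{gather*}
With primes denoting derivatives in $\tau=\rho t$, we obtain
\begin{equation}\label{PIplant}
\begin{gathered}
q_l'=q_{l+1}\quad(l<n),\qquad q_n'=B\tilde u,\qquad\tilde w'=Lq_0,\\
\xi=Lq_0,\qquad z=q_0+\tilde w,
\end{gathered}
\end{equation}
except for an additional term $\rho^{-n}(f-f^*+d)$ in $q_{n-1}'$.

Consider \eqref{PIplant} without this term, with input $\tilde u$ and outputs $y_i=(\xi_i,z_i)$. Its state is $q=(q_0,\dots,q_n,\tilde w_2,\dots,\tilde w_N)$. Let $P$ be the set of admissible pairs $(L,b)$, and form $\hat P$ as before.

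The matrix $A_p$ is nilpotent, so the Hautus tests are needed only at zero. Controllability holds because $L$ has range $\omega^\perp$. If $A_pq=0$ and $z=0$, then $q_0=-\tilde w$ is a multiple of $\mathbf 1$ that lies in $\omega^\perp$, and so $q=0$. This gives observability. The transfer matrices to $\xi$ and $z$ are $s^{-n-1}LB$ and $s^{-n-1}(B+LB/s)$, which determine $(L,b)$. Thus (H1) and (H2) hold with $\nu=n+1$.

Take $e_1=\pm z_1$ and $e_i=z_i$ for $i\ge2$. Then $F_p$ is linear. At a zero of $F_p$ we have $v=0$, $A_pq=0$ and $z=0$, so $F_p$ is invertible. Its determinant is $b_1\cdots b_N$ times a nonvanishing continuous function of $L$, whose sign is constant by convexity. One choice of the sign in $e_1$ therefore gives the correct degree on all of $\hat P$.

Lemma \ref{lem:key} supplies a protocol, which we run in the time $\tau$. The omitted term is at most $C|q|/\rho+|d|$, so Lemma \ref{lem:iss} applies for large $\rho$. This yields the second main result.

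\begin{theorem}\label{thm:PI}
For the agents \eqref{agents} under Assumptions \ref{as1}--\ref{as3}, the following are equivalent.
\begin{description}
\item[i)] The product $\sigma_1\cdots\sigma_N$ is the same for all $\sigma\in\Sigma$.
\item[ii)] For some admissible graph and $f=d=0$, a centralized protocol that measures all agent states makes the closed loop UUB for every admissible $b$.
\item[iii)] One globally Lipschitz distributed protocol, in which agent $i$ uses only $\xi_i$ and the PI consensus error $z_i$, achieves robustly exponentially stable consensus at $\omega^T\bar x$ for all $\bar x$ and all admissible graphs, gains and drifts.
\end{description}
\end{theorem}

\begin{remark}
With completely unknown directions, no time-invariant locally Lipschitz modification of the controllers of \cite{Psi}, such as leakage or a continuous dead zone, can make the whole closed loop UUB. This is consistent with the boundedness proved there, since those bounds depend on the initial state.
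\end{remark}

\section{Examples}\label{sec:ex}

The table shows when each problem is solvable for four kinds of prior knowledge.
\begin{center}
\begin{tabular}{lcc}
\hline
Known about the directions & Relative consensus & Prescribed point\\
\hline
Nothing & $N$ odd & never\\
They are identical, as in \cite{Chen14} & $N$ odd & $N$ even\\
The direction of one agent & always & never\\
Their product & $N$ odd & always\\
\hline
\end{tabular}
\end{center}

The role of odd $N$ can be seen directly from a simpler set of rest laws. For $n=1$ and large $R$, take
\[
e_1=\|(\xi_1,v_1)\|-\sqrt2\,v_1,\qquad
e_j=\frac{\xi_j(R^{2j}v_j-\xi_j)}{\|(\xi_j,v_j)\|}\quad(j\ge2).
\]
Consider a point of the rest space where $e_2=\dots=e_N=0$. If some $\xi_j\ne0$, then the last nonzero term dominates \eqref{slopes}, so $|t_1|>1$ and $e_1>0$. Hence $F_p$ vanishes only at $0$, and $e=(-1,0,\dots,0)$ has a single solution in the rest space, with $\xi=0$ and $v_1>0$.

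At this solution, $\partial e_j/\partial\xi_j$ has the sign of $v_j$, which is $\sigma_1\sigma_j$. The plant equations contribute the factor $\prod_{j\ge2}\sigma_j$ to the sign of the Jacobian determinant. The degree is therefore $\sigma_1^{N-1}$, up to a fixed sign. In words, each agent $j\ge2$ learns its direction relative to agent $1$ from the input that it needs in order to keep pace. These $N-1$ agents are then all right or all wrong, and an even number of wrong signs does not change the degree.

\section{Conclusion}\label{sec:end}

For bounded parameter ranges and globally Lipschitz drifts, we have determined exactly which sign information time-invariant Lipschitz protocols need for robust exponential consensus on strongly connected graphs. Relative consensus needs none if the number of agents is odd, and consensus at a prescribed point needs the product of the signs. The order and gains of the protocols come from a compactness argument and may be very large. Explicit low-order designs, unbounded parameter ranges and switching graphs remain open.

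\begin{thebibliography}{99}\small
\bibitem{OM} R. Olfati-Saber and R. M. Murray, Consensus problems in networks of agents with switching topology and time-delays, \emph{IEEE Trans. Autom. Control} 49 (2004).
\bibitem{Nus} R. D. Nussbaum, Some remarks on a conjecture in parameter adaptive control, \emph{Syst. Control Lett.} 3 (1983).
\bibitem{Chen14} W. Chen, X. Li, W. Ren and C. Wen, Adaptive consensus of multi-agent systems with unknown identical control directions based on a novel Nussbaum-type function, \emph{IEEE Trans. Autom. Control} 59 (2014).
\bibitem{PY} J. Peng and X. Ye, Cooperative control of multiple heterogeneous agents with unknown high-frequency-gain signs, \emph{Syst. Control Lett.} (2014).
\bibitem{Chen17} C. Chen, C. Wen, Z. Liu, K. Xie, Y. Zhang and C. L. P. Chen, Adaptive consensus of nonlinear multi-agent systems with non-identical partially unknown control directions and bounded modelling errors, \emph{IEEE Trans. Autom. Control} 62 (2017).
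\bibitem{Psi} H. E. Psillakis, PI consensus error transformation for adaptive cooperative control of nonlinear multi-agent systems, arXiv:1803.09362.
\bibitem{WPS} Q. Wang, H. E. Psillakis and C. Sun, Cooperative control of multiple agents with unknown high-frequency gain signs under unbalanced and switching topologies, arXiv:1805.02932.
\bibitem{WWDJ} G. Wang, C. Wang, Z. Ding and Y. Ji, Distributed consensus of nonlinear multi-agent systems with mismatched uncertainties and unknown high-frequency gains, arXiv:2006.00762.
\bibitem{Tang} Y. Tang, Multi-agent optimal consensus with unknown control directions, arXiv:2005.10492.
\bibitem{GS} T. T. Georgiou and M. C. Smith, Robustness analysis of nonlinear feedback systems: an input-output approach, \emph{IEEE Trans. Autom. Control} 42 (1997).
\bibitem{KZ} M. A. Krasnosel'skii and P. P. Zabreiko, \emph{Geometrical Methods of Nonlinear Analysis}, Springer, 1984.
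\bibitem{Bro} R. W. Brockett, Asymptotic stability and feedback stabilization, in \emph{Differential Geometric Control Theory}, Birkh\"auser, 1983.
\bibitem{Kva} M. D. Kvalheim, Differential topology of the spaces of asymptotically stable vector fields and Lyapunov functions, arXiv:2503.10828.
\bibitem{KPT} P. P. Khargonekar, K. Poolla and A. Tannenbaum, Robust control of linear time-invariant plants using periodic compensation, \emph{IEEE Trans. Autom. Control} 30 (1985).
\bibitem{SK} A. Scheinker and M. Krsti\'c, Minimum-seeking for CLFs: universal semiglobally stabilizing feedback under unknown control directions, \emph{IEEE Trans. Autom. Control} 58 (2013).
\bibitem{SHW} A. Shakouri, M. Heidema and H. J. van Waarde, Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback, arXiv:2608.19010.
\bibitem{HD} B. Ho-Mock-Qai and W. P. Dayawansa, Simultaneous stabilization of linear and nonlinear systems by means of nonlinear state feedback, \emph{SIAM J. Control Optim.} 37 (1999).
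\bibitem{KHY} H. Kobayashi, H. Hanafusa and T. Yoshikawa, Controllability under decentralized information structure, \emph{IEEE Trans. Autom. Control} 23 (1978).
\bibitem{BC} S. Boyd and L. O. Chua, Fading memory and the problem of approximating nonlinear operators with Volterra series, \emph{IEEE Trans. Circuits Syst.} 32 (1985).
\bibitem{AP} V. Andrieu and L. Praly, On the existence of a Kazantzis--Kravaris/Luenberger observer, \emph{SIAM J. Control Optim.} 45 (2006).
\bibitem{Mil} J. Milnor, \emph{Topology from the Differentiable Viewpoint}, University Press of Virginia, 1965.
\bibitem{McS} E. J. McShane, Extension of range of functions, \emph{Bull. Amer. Math. Soc.} 40 (1934).
\end{thebibliography}

\end{document}
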